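# On the intrinsic mean of $N(\mu,\sigma^2\Sigma)$ projected into the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the intrinsic means of the projected normal distribution with arbitrary covariance, on spheres of every dimension. If $\mu$ is not orthogonal to the smallest eigenspace of the covariance, the mean is unique and nondegenerate at every noise level. Otherwise it splits into a round subsphere once the noise is large, and at the transition the sample mean converges with rate $L^{1/6}$ in the sample size $L$. We determine exactly when the expectation commutes with the projection, and show that adding noise can also restore a uniqueness that was lost. The proofs rest on a convex extension of the Fréchet function to the unit ball.

**2020 AMS Classification Numbers:** 62H11 (Primary), 62R30, 60F05 (secondary)

**Contents.** 1. Introduction. 2. Main results. 3. Proofs. References.

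## 1. Introduction

Directional data often arise by normalising a noisy vector. When the noise is Gaussian, the resulting law on the sphere is the projected normal distribution. With a general covariance matrix it can be skewed or bimodal, which is one reason for its use in modelling, see [8, 19]. Intrinsic statistics summarises such a law by its Fréchet mean, the minimiser of the expected squared geodesic distance. The central limit theorems for this mean [4, 10] assume that the minimiser is unique and nondegenerate.

These assumptions are hard to verify. Uniqueness is known for distributions supported in an open hemisphere [1, 13], and for densities that decrease with the distance from a point [14]. On the circle there are finer criteria [5, 9]. Huckemann and Lytchak [11] recently proved that distributions with several means are dense, and left open which parametric families guarantee uniqueness. Degenerate minimisers lead to slow, or *smeary*, rates of convergence. This was discovered on the circle [9], see also [12] for von Mises mixtures, and was exhibited on higher-dimensional spheres by specially constructed distributions [6, 16, 17].

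A projected normal has full support and, in general, no symmetry. Figueras, Persson and Viitasaari [7] treated isotropic covariance on $\mathbb S^2$. They showed that the intrinsic mean is the projection of $\mu$, and that the intrinsic variance determines $\sigma^2/|\mu|^2$. They also remarked, without proof, that the first statement persists whenever $\mu$ is an eigenvector of the covariance.

In this article we ask what happens to the intrinsic mean when the noise is anisotropic and its level is turned up. The answer is governed by the eigenspace $\mathcal E$ of the *smallest* eigenvalue of the covariance. If $\mu\not\perp\mathcal E$, the mean is always unique and nondegenerate. If $\mu\perp\mathcal E$, there is a phase transition, with a smeary mean at the critical level. In particular, the eigenvector statement of [7] holds at all noise levels only for $\mu\in\mathcal E$. For other eigenvectors it holds exactly up to a threshold. The variance estimator of [7] nevertheless extends across that threshold and keeps the rate $\sqrt L$.

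Our main observation is that the Fréchet function is the restriction of a convex function on the ball. To prove this we use a differentiation rule for zonal convolutions due to Beatson and zu Castell [2, Theorem 4.1]. The resulting picture is modelled on the minimisation of a quadratic function on a sphere [3, 15], where $\mu\perp\mathcal E$ corresponds to the so-called hard case.

The article is organised as follows. Section 2.1 fixes the notation, and Section 2.2 gives a general theorem on mixtures. The projected normal is treated in Section 2.3 and the sample estimators in Section 2.4. Section 3 contains the proofs.

## 2. Main results

### 2.1. Notation and General Setting

Let $n\ge2$, let $\mathbb S=\mathbb S^{n-1}$ be the unit sphere in $\mathbb R^n$, and let $\mathbb B$ be the closed unit ball. Densities on $\mathbb S$ are taken with respect to the uniform probability measure $\omega_n$. We write $\operatorname{pr}(x)=x/|x|$. For $q,u\in\mathbb S$,
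$$\operatorname{dist}(q,u)=\arccos\langle q,u\rangle,\qquad \log_q u=\operatorname{dist}(q,u)\operatorname{pr}(u-\langle q,u\rangle q),$$
with $\log_q(\pm q)=0$. The function $\operatorname{arccot}$ takes values in $(0,\pi)$.

**Definition 2.1.** Let $U$ be an $\mathbb S$-valued random variable with a density. Its *Fréchet function* is $F(q)=\mathbb E\operatorname{dist}(q,U)^2$. The minimisers of $F$ are the *intrinsic means*, and $\min F$ is the *intrinsic variance*. A point $q$ is *stationary* if $\operatorname{grad}F(q)=-2\,\mathbb E\log_qU$ vanishes.

**Definition 2.2.** Suppose that $F$ is smooth. We call $U$ *regular* if it has a unique mean, at which the Hessian of $F$ is positive definite. We call it *critical* if the mean is unique and the Hessian is singular, and *split* if the mean is not unique.

### 2.2. Mixtures with Centres in a Hemisphere

Consider probability densities of the form
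$$p(u)=\int_{\mathbb R^n}e^{\langle\xi,u\rangle}\,\nu(d\xi),\qquad \int e^{a|\xi|}\,\nu(d\xi)<\infty\ \text{ for some }a>1,\tag{2.1}$$
where $\nu$ is a positive measure. These are mixtures of von Mises–Fisher densities with centres $\operatorname{pr}(\xi)$. The next result shows that the classical hemisphere condition only needs to hold for the centres.

**Theorem 2.3.** *Let $U$ have density (2.1), and let $\mathcal V$ be the linear span of the support of $\nu$. Then $F$ extends to a smooth convex function $\Psi$ on $\mathbb B$. This function depends only on the orthogonal projection onto $\mathcal V$, and its Hessian is positive definite on $\mathcal V$.*

*(i) Suppose that, for some vector $e$, we have $\langle\xi,e\rangle\ge0$ for $\nu$-almost all $\xi$, with strict inequality on a set of positive measure. Then $U$ is regular, and its mean is the only stationary point with $\langle q,e\rangle\ge0$.*

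*(ii) Suppose that $\mathcal V\ne\mathbb R^n$, and let $x_*$ be the minimiser of $\Psi$ on $\mathbb B\cap\mathcal V$. Then the set of means is*
$$\{x_*+y:\ y\in\mathcal V^\perp,\ |y|^2=1-|x_*|^2\}.\tag{2.2}$$
*Moreover, $U$ is regular if $\nabla\Psi(x_*)\neq0$, split if $|x_*|<1$, and critical otherwise. In the critical case the kernel of the Hessian of $F$ is $\mathcal V^\perp$.*

*Remark.* The theorem covers every Fisher–Bingham density $p(u)\propto\exp(\langle b,u\rangle+u^TAu)$. Indeed, take $\nu$ proportional to $N(b,2(A-a_0I))$, where $a_0$ is the smallest eigenvalue of the symmetric matrix $A$. Part (ii) applies if $b$ is orthogonal to the corresponding eigenspace, and part (i) applies otherwise.

### 2.3. Observing the Projected Normal with General Covariance

From now on
$$U=\operatorname{pr}(X),\qquad X\sim N(\mu,\sigma^2\Sigma),$$
where $\mu\ne0$ and the positive definite matrix $\Sigma$ are fixed, and $\sigma>0$ is the noise level. We put $m=\operatorname{pr}(\mu)$. Let $\mathcal E$ be the eigenspace of the smallest eigenvalue of $\Sigma$, and let $\mu_{\mathcal E}$ be the orthogonal projection of $\mu$ onto it. The following is our main theorem.

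**Theorem 2.4.** *(i) If $\mu_{\mathcal E}\ne0$, then $U$ is regular for every $\sigma$. Its mean is the only solution of*
$$\mathbb E\log_qU=0,\qquad\langle q,\mu_{\mathcal E}\rangle\ge0.$$
*The mean tends to $m$ as $\sigma\to0$, and to $\operatorname{pr}(\mu_{\mathcal E})$ as $\sigma\to\infty$.*

*(ii) If $\mu_{\mathcal E}=0$, then Theorem 2.3(ii) applies with $\mathcal V^\perp=\mathcal E$. The means therefore form a point or a round sphere of dimension $\dim\mathcal E-1$. The distribution is regular for all small $\sigma$ and split for all large $\sigma$. Between any regular and any split noise level there is a critical one.*

We can now say exactly when the expectation commutes with the projection.

**Theorem 2.5.** *(i) If $\mu$ is not an eigenvector of $\Sigma$, then $m$ is not stationary for any $\sigma$.*

*(ii) If $\mu\in\mathcal E$, then $m$ is the unique mean for every $\sigma$.*

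*(iii) If $\mu$ is an eigenvector outside $\mathcal E$, there is $\sigma_c\in(0,\infty)$ such that $U$ is regular for $\sigma<\sigma_c$, critical at $\sigma_c$, and split for $\sigma>\sigma_c$. For $\sigma\le\sigma_c$ the mean is $m$. For $\sigma>\sigma_c$ the means are*
$$m\cos\alpha(\sigma)+e\sin\alpha(\sigma),\qquad e\in\mathcal E\cap\mathbb S,$$
*where $\alpha$ increases continuously and strictly from $0$ to $\pi/2$.*

*In case (iii), let $n\geq3$, fix $e\in\mathcal E\cap\mathbb S$, and put $\theta=\operatorname{dist}(m,U)$ and $\zeta=\langle e,U\rangle/\sin\theta$. Then*
$$\mathbb E\big[\zeta^2+(1-\zeta^2)\,\theta\cot\theta\big]\tag{2.3}$$
*has the sign of $\sigma_c-\sigma$.*

*Remark.* Take $\mu=(0,0,1)^T$, $\Sigma=\operatorname{diag}(1,1,9)$ and $\sigma=1$. Then (2.3) equals $\frac12(1+\mathbb E\,\theta\cot\theta)$, where $\cot\theta=X_3/R$ and $R=(X_1^2+X_2^2)^{1/2}$. Writing $x_-=\max(-x,0)$, we have
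$$x\operatorname{arccot}x\le1-\pi x_-,\qquad \mathbb E(X_3)_-\ge\frac3{\sqrt{2\pi}}-\frac12,\qquad\mathbb ER^{-1}=\sqrt{\pi/2}.$$
Hence $1+\mathbb E\,\theta\cot\theta\le2-\pi\big(\frac32-\sqrt{\pi/8}\big)<0$. The means form a circle of latitude and $m$ is not among them, although $\mu$ is an eigenvector. This is a counterexample to the remark following [7, Theorem 2.6].

One might expect a single threshold whenever $\mu\perp\mathcal E$. This is false.

**Proposition 2.6.** *Let $\ell=\log(1/\varepsilon)$, $\mu=(1,\varepsilon\ell^{-3/4},0)^T$ and $\Sigma=\operatorname{diag}(1,4\varepsilon^2,\varepsilon^2)$. If $\varepsilon>0$ is small enough, then $U$ is split at some $\sigma_0<1$ and regular at $\sigma=1$. Consequently there are at least three critical noise levels.*

### 2.4. Convergence of Sample Estimators

Let $U_1,\dots,U_L$ be independent copies of $U$. Put $F_L(q)=L^{-1}\sum_i\operatorname{dist}(q,U_i)^2$, and let $\hat q_L$ be a measurable minimiser of $F_L$. Part (i) below is the usual central limit theorem, whose hypotheses are now verified by Theorems 2.4 and 2.5. Part (ii) shows that the rate found in [6] occurs in the projected normal family, and is the only anomalous rate there.

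**Theorem 2.7.** *(i) If $U$ is regular, with mean $q_*$ and Hessian $H$, then*
$$\sqrt L\,(\hat q_L-q_*)\xrightarrow{d}N\big(0,\,4H^{-1}\,\mathbb E[\log_{q_*}U(\log_{q_*}U)^T]\,H^{-1}\big).$$

*(ii) If $U$ is critical, with mean $q_*$, then*
$$L^{1/6}(\hat q_L-q_*)\xrightarrow{d}G/|G|^{2/3},$$
*where $G$ is a centred, nondegenerate, isotropic normal vector in $\mathcal E$. The component of $\hat q_L-q_*$ in $\mathcal E^\perp$ is $O_{\mathbb P}(L^{-1/3})$.*

*(iii) If $U$ is split, the distance from $\hat q_L$ to the set of means is $O_{\mathbb P}(L^{-1/2})$.*

Finally, we extend [7, Proposition 2.7 and Theorem 2.8]. Only $\sigma/|\mu|$ can be identified, so we normalise $|\mu|=1$.

**Theorem 2.8.** *Let $\mu$ be a unit eigenvector of $\Sigma$. Then the intrinsic variance $V(\sigma)$ is continuous and strictly increasing on $(0,\infty)$. The estimator $\hat\sigma=V^{-1}(\min F_L)$ is defined with probability tending to one, and*
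$$\hat\sigma-\sigma=O_{\mathbb P}(L^{-1/2})$$
*in the regular, critical and split cases alike.*

*Remark.* To compute $V$ one needs the eigenvalues of $\Sigma$, and which of them belongs to $\mu$, but not the eigenvectors. We do not know whether $V$ is monotone when $\mu$ is not an eigenvector.

## 3. Proofs

The letters $c,C$ denote positive constants that may change from line to line. Put $g(z)=\arccos^2z$. This function is smooth on $(-1,1]$, and for $z=\cos\theta$,
$$-g'(z)=\frac{2\theta}{\sin\theta}\ge2,\qquad g''(z)=\frac{2(\sin\theta-\theta\cos\theta)}{\sin^3\theta}\ge c(1+z)^{-3/2}.\tag{3.1}$$
Near $-1$ we have $g(z)=\pi^2-2\pi\arccos(-z)+g(-z)$, and $\arccos(-z)$ is $\sqrt{1+z}$ times an analytic function. Hence
$$|g^{(j)}(z)|\le C_j(1+z)^{1/2-j},\qquad j\ge1.\tag{3.2}$$

The map $(q,u)\mapsto\log_qu$ is bounded. Away from $u=-q$ it is smooth, with derivative bounded by $C/|q+u|$. Integrating along geodesics gives
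$$|\log_qu-\log_{q'}u'|\le C\min\Big\{1,\frac{|q-q'|+|u-u'|}{|q+u|}\Big\}.\tag{3.3}$$

### 3.1. Proof of Theorem 2.3

For functions $h,k$ on $[-1,1]$, define the zonal convolution by
$$(h*_nk)(\langle q,w\rangle)=\int_{\mathbb S^{n-1}}h(\langle q,u\rangle)\,k(\langle w,u\rangle)\,\omega_n(du),\qquad q,w\in\mathbb S^{n-1}.$$
The first lemma is the identity of [2]. We include a short proof for the smooth case.

**Lemma 3.1.** *For smooth $h,k$ we have $(h*_nk)'=\frac1n\,h'*_{n+2}k'$.*

*Proof.* The projection of $\omega_{n+2}$ onto $\mathbb R^n$ is the uniform distribution on $\mathbb B$. The divergence theorem therefore gives
$$\int u_2\,\chi(u_1,u_2)\,d\omega_n=\frac1n\int\partial_2\chi(u_1,u_2)\,d\omega_{n+2}$$
for smooth $\chi$. Let $\alpha\in(0,\pi)$, $q=e_1\cos\alpha-e_2\sin\alpha$ and $w=e_1$. Moving $w$ in the direction $e_2$ increases $\alpha$ at unit speed. Thus
$$\frac{d}{d\alpha}(h*_nk)(\cos\alpha)=\int h(\langle q,u\rangle)\,k'(u_1)\,u_2\,d\omega_n=-\frac{\sin\alpha}{n}\,(h'*_{n+2}k')(\cos\alpha).$$
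The identity extends to the endpoints by continuity. ∎

**Lemma 3.2.** *For $\kappa>0$, let $f_\kappa=g*_ne^{\kappa\,\cdot}$. Then $f_\kappa$ is smooth on $[-1,1]$, and*
$$f_\kappa'<0,\qquad f_\kappa''>0,\qquad|f_\kappa^{(j)}|\le C_j\kappa^je^\kappa.$$

*Proof.* We claim that, for $j\geq1$,
$$f_\kappa^{(j)}=\frac{\kappa^j}{n(n+2)\cdots(n+2j-2)}\;g^{(j)}*_{n+2j}e^{\kappa\,\cdot}.\tag{3.4}$$
By Lemma 3.1 this holds when $g$ is replaced by the smooth function $g_\delta(z)=g(z+\delta(1-z))$, $0<\delta<1$. The functions $g_\delta$ satisfy (3.2) uniformly in $\delta$.

Under $\omega_{n+2j}$ the variable $\langle q,u\rangle$ has density proportional to $(1-z^2)^{(n-3)/2+j}$. The product of this density with $(1+z)^{1/2-j}$ is bounded. By dominated convergence, $g_\delta^{(j)}\to g^{(j)}$ in $L^1$ of this density. The convolutions therefore converge uniformly on $[-1,1]$ for every $j$, which proves (3.4) and the bound. The signs follow from (3.1). ∎

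*Proof of Theorem 2.3.* Define
$$\Psi(x)=\int f_{|\xi|}\big(\langle x,\operatorname{pr}\xi\rangle\big)\,\nu(d\xi),\qquad x\in\mathbb B,\tag{3.5}$$
where the integrand at $\xi=0$ is the constant $g*_n1$. By Fubini's theorem, $\Psi=F$ on $\mathbb S$. By (2.1) and Lemma 3.2 we may differentiate under the integral, and
$$\nabla^2\Psi(x)=\int_{\xi\ne0}f''_{|\xi|}\big(\langle x,\operatorname{pr}\xi\rangle\big)\,(\operatorname{pr}\xi)(\operatorname{pr}\xi)^T\,\nu(d\xi).$$
This proves the assertions on $\Psi$.

A point $q\in\mathbb S$ is stationary exactly when $\nabla\Psi(q)=-\lambda q$ for some $\lambda\in\mathbb R$. At such a point
$$\operatorname{Hess}F(q)=\big(\nabla^2\Psi(q)+\lambda I\big)\big|_{q^\perp}\tag{3.6}$$
as quadratic forms. Moreover, convexity gives
$$F(q')-F(q)\ge\langle\nabla\Psi(q),q'-q\rangle=\tfrac\lambda2|q'-q|^2,\qquad q'\in\mathbb S.\tag{3.7}$$

In case (i), $f_\kappa'<0$ implies $\langle\nabla\Psi,e\rangle<0$ throughout $\mathbb B$. Hence $\lambda\langle q,e\rangle>0$ at every stationary point. Since $\nabla\Psi$ never vanishes, a minimiser of $\Psi$ on $\mathbb B$ lies on $\mathbb S$. It is stationary with $\lambda\ge0$, and so satisfies $\langle q,e\rangle>0$. Conversely, every stationary point with $\langle q,e\rangle\ge0$ has $\lambda>0$. By (3.7) it is the unique mean, and by (3.6) its Hessian is positive definite.

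In case (ii), the orthogonal projection maps $\mathbb S$ onto $\mathbb B\cap\mathcal V$, where $\Psi$ is strictly convex. This gives (2.2), a set with more than one point exactly when $|x_*|<1$. In that case $\nabla\Psi(x_*)=0$. If $|x_*|=1$, then $\nabla\Psi(x_*)=-\lambda x_*$ with $\lambda\ge0$. By (3.6), the Hessian is positive definite if $\lambda>0$ and has kernel $\mathcal V^\perp$ if $\lambda=0$. ∎

### 3.2. Proof of Theorem 2.4

Put $t=1/\sigma$. By scaling we may take $X\sim N(t\mu,\Sigma)$, and we do so in the rest of the article. This also makes sense for $t=0$. We indicate the dependence on $t$ by a subscript.

Let $s^2$ be the smallest eigenvalue of $\Sigma$, and set $B=s^{-2}I-\Sigma^{-1}$. Then $B$ is positive semidefinite, $\ker B=\mathcal E$, and $\|B\|<s^{-2}$. Let $\eta\sim N(t\Sigma^{-1}\mu,B)$. Polar coordinates and the Gaussian moment generating function give
$$p_t(u)\propto\int_0^\infty r^{n-1}e^{-r^2u^T\Sigma^{-1}u/2+rt\langle\Sigma^{-1}\mu,u\rangle}\,dr=\int_0^\infty r^{n-1}e^{-r^2/(2s^2)}\,\mathbb E\,e^{\langle r\eta,u\rangle}\,dr.$$
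Thus $p_t$ has the form (2.1) with $\xi=r\eta$. The integrability condition holds for any $a>1$ with $a^2\|B\|<s^{-2}$.

(i) Almost surely $\langle\eta,\mu_{\mathcal E}\rangle=ts^{-2}|\mu_{\mathcal E}|^2>0$. Hence Theorem 2.3(i) applies with $e=\mu_{\mathcal E}$. As $t\to\infty$, $F_t$ converges uniformly to $\operatorname{dist}(\cdot,m)^2$, which gives the first limit.

At $t=0$ we have $\mathcal V=\mathcal E^\perp$ and $\Psi_0$ is even. Thus $x_*=0$, and the means form $\mathcal E\cap\mathbb S$. For $t>0$, the unique mean is fixed by all orthogonal maps that fix $\mathcal E^\perp$ and $\mu_{\mathcal E}$ pointwise. Its $\mathcal E$-component is therefore a positive multiple of $\mu_{\mathcal E}$. Since $F_t\to F_0$ uniformly as $t\to0$, the second limit follows.

(ii) Now $\eta$ is a nondegenerate normal vector in $\mathcal E^\perp$, so $\mathcal V=\mathcal E^\perp$. Write $\Sigma^{-1}\mu=Bv$ with $0\neq v\in\mathcal E^\perp$. The law of $\eta$ is proportional to $e^{t\langle v,\eta\rangle}N(0,B)(d\eta)$. It follows that $\Psi_t(x)$ and $\nabla\Psi_t(x)$ are jointly continuous in $(t,x)$, and that the unique minimiser $x_*(t)$ is continuous.

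By Theorem 2.3(ii), the regular values and the split values of $t$ form disjoint open sets. Hence a critical value lies between any two values of different type. Since $x_*(0)=0$, all small $t$ are split.

By (3.5), $-\langle\nabla\Psi_t(x),v\rangle$ equals, up to a positive factor depending only on $t$,
$$K(t,x)=\int_0^\infty\!\!\int\big|f'_{r|\eta|}(\langle x,\operatorname{pr}\eta\rangle)\big|\,\frac{\langle v,\eta\rangle\,e^{t\langle v,\eta\rangle}}{|\eta|}\,N(0,B)(d\eta)\;r^{n-1}e^{-r^2/(2s^2)}\,dr.\tag{3.8}$$
The function $t\mapsto ze^{tz}$ is strictly increasing for $z\ne0$, and tends to infinity for $z>0$. So $K(t,x)$ increases strictly to $+\infty$ as $t\to\infty$. The open sets $\{x:K(t,x)>0\}$ increase with $t$ and cover the compact set $\mathbb B$. For large $t$ the gradient of $\Psi_t$ therefore vanishes nowhere, and $U$ is regular. ∎

### 3.3. Proof of Theorem 2.5

(i) Write $X=Am+Y$, where $Y$ is a centred nondegenerate normal vector in $m^\perp$. By regression, $A=A'+\langle b,Y\rangle$ with $A'$ independent of $Y$ and $b\in m^\perp$. Here $b\ne0$, because $m$ is not an eigenvector. Put $a=A'/|Y|$ and $z=\langle b,\operatorname{pr}Y\rangle$. Then $\log_mU=\operatorname{arccot}(a+z)\operatorname{pr}Y$, and the symmetry $Y\mapsto-Y$ gives
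$$2\,\mathbb E\langle b,\log_mU\rangle=\mathbb E\big[z\big(\operatorname{arccot}(a+z)-\operatorname{arccot}(a-z)\big)\big]<0.$$

(ii) If $m$ is an eigenvector, the isometry $2mm^T-I$ preserves the law of $U$. Hence $m$ is stationary. For $\mu\in\mathcal E$, the claim now follows from Theorem 2.4(i).

(iii) Here $\mu\perp\mathcal E$, and the same isometry shows that $x_*(t)=z(t)m$ for some $z(t)\in[-1,1]$. The vector $v$ in (3.8) is a positive multiple of $m$. Put $k(t,z)=K(t,zm)$, which has the sign of $-\frac d{dz}\Psi_t(zm)$. The function $k$ is continuous, strictly increasing in $t$ and strictly decreasing in $z$. Also $k(0,0)=0$, so $k(0,1)<0$. Thus $k(\cdot,1)$ has exactly one zero $t_c>0$, and we set $\sigma_c=1/t_c$.

For $t\ge t_c$ we get $z(t)=1$. The vector $\nabla\Psi_t(m)$ is parallel to $m$, so it vanishes exactly at $t=t_c$. For $0<t<t_c$ we have $k(t,0)>0>k(t,1)$, and $z(t)\in(0,1)$ is the zero of $k(t,\cdot)$. This zero increases continuously and strictly from $0$ to $1$. Theorem 2.3(ii) gives the stated description, with $\alpha=\arccos z$.

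By (3.6), $\operatorname{Hess}F(m)(e,e)$ has the sign of $k(t,1)$, that is, of $\sigma_c-\sigma$. Let $n\ge3$. Almost surely $U$ is not on the great circle through $m$ and $e$. Along this circle $\operatorname{dist}(q,U)^2$ is then smooth, with second derivative bounded by $C/|q+U|$. These bounds are uniformly integrable, since $n\geq 3$ and the density is bounded. We may therefore differentiate twice under the expectation:
$$\operatorname{Hess}F(m)(e,e)=\mathbb E\big[g''(\cos\theta)\langle e,U\rangle^2-g'(\cos\theta)\cos\theta\big].$$
By (3.1), this is twice (2.3). ∎

### 3.4. Proof of Proposition 2.6

Here $\mathcal E=\mathbb Re_3$. With independent standard normal variables $Z_i$, write
$$X=(t+Z_1,\ \varepsilon Y_2,\ \varepsilon Y_3),\qquad Y=(Y_2,Y_3)=(\tau+2Z_2,\ Z_3),\qquad\tau=t\ell^{-3/4}.$$
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $P=\Phi(-t)=\mathbb P(X_1<0)$. We consider $t=1$ and $t=t_0$, where $\Phi(-t_0)=\varepsilon\ell^2$. As $\varepsilon\to0$,
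$$t_0\sim\sqrt{2\ell},\qquad\varphi(t_0)\sim t_0\,\varepsilon\ell^2.$$
All constants below are uniform in small $\varepsilon$ and in $0\le\tau\le1$.

The density of $X_1$ is bounded, and on $x<0$ it is at most $\varphi(t)e^{-x^2/2}$. Hence, for $a>0$,
$$\begin{aligned}\mathbb E\min\{|X_1|^{-1},a^{-1}\}&\le C(1+\log_+a^{-1}),\\ \mathbb E\big[\min\{|X_1|^{-1},a^{-1}\};X_1<0\big]&\le C\varphi(t)(1+\log_+a^{-1}).\end{aligned}\tag{3.9}$$
Write $u_\perp=(u_2,u_3)$. Conditioning on $Y$ and taking $a=\varepsilon|Y|$ gives
$$\mathbb E|U_\perp|\le C\varepsilon\ell,\qquad\mathbb E\big[|U_\perp|;X_1<0\big]\le C\varepsilon\ell\,\varphi(t).\tag{3.10}$$

**Lemma 3.3.** *For $t\in\{1,t_0\}$, every mean lies at distance $(1+o(1))\pi P$ from $e_1$.*

*Proof.* Let $q\in\mathbb S$, $\alpha=\operatorname{dist}(q,e_1)$, and $\Delta_q(u)=\operatorname{dist}(q,u)^2-\operatorname{dist}(e_1,u)^2$. By (3.3), away from two points,
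$$|\operatorname{grad}\Delta_q(u)|=2|\log_uq-\log_ue_1|\le C\min\{1,\alpha/|u+e_1|\}.\tag{3.11}$$
It follows that $\Delta_q(u)=\alpha^2+O(\alpha|u_\perp|)$ for $u_1\ge0$, and $\Delta_q(u)=\alpha^2-2\pi\alpha+O(|u_\perp|)$ for $u_1<0$. By (3.10),
$$F(q)-F(e_1)=\alpha^2-2\pi P\alpha+O\big(\varepsilon\ell(\alpha+\varphi(t))\big).$$
For both values of $t$, the error is $o(P\alpha+P^2)$ uniformly in $q$. Comparing a mean with a point at distance $\pi P$ proves the claim. ∎

**Lemma 3.4.** *For $t=1$ and small $\varepsilon$, $U$ is regular.*

*Proof.* Write $x_*=(\cos\alpha,x_2,0)$. By Lemma 3.3, $\alpha\to\pi\Phi(-1)\in(0,\pi/2)$. Put $\rho=\sin\alpha$, $q=(\cos\alpha,\rho,0)$ and $w(u)=-g'(\langle q,u\rangle)$. We first show that $\mathbb E[w(U)U_2]>0$.

We have $2\le w(u)\le C/|u+q|$, and $w$ is uniformly Lipschitz near $\pm e_1$. Hence
$$|w(u)-w(\operatorname{sgn}(u_1)e_1)|\le C|u_\perp|/|u+q|.$$
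The density of $X$ is at most $C\varepsilon^{-2}\exp(-|x_\perp|^2/(16\varepsilon^2))$. Radial integration gives $p(u)\le C\varepsilon|u_\perp|^{-3}$. Replacing $w(U)$ by $w(\operatorname{sgn}(X_1)e_1)$ therefore changes $\mathbb E[w(U)U_2]$ by at most
$$C\varepsilon\int|u_\perp|^{-1}|u+q|^{-1}\,\omega_3(du)\le C\varepsilon.$$

The conditional expectation $\mathbb E[U_2\mid X_1]$ vanishes at $\tau=0$. Its $\tau$-derivative is $\varepsilon\,\mathbb E[(X_1^2+X_3^2)/|X|^3\mid X_1]$. This is nonnegative, and is at least $c\varepsilon/|X_1|$ when $|X_1|\ge\varepsilon$. Consequently
$$\mathbb E[w(U)U_2]\ge c\tau\varepsilon\ell-C\varepsilon=\varepsilon(c\ell^{1/4}-C)>0.$$

Let $q_\psi=(\cos\alpha,\rho\cos\psi,\rho\sin\psi)$. The convexity of $g$ and the symmetry of $U_3$ give
$$\Psi(\cos\alpha,\rho\cos\psi,0)-\Psi(q)=F(q_\psi)-F(q)\ge\rho(1-\cos\psi)\,\mathbb E[w(U)U_2].$$
Letting $\psi\to0$, we obtain $\partial_2\Psi(q)<0$. Since $x_2\le\rho$ and $\Psi$ is convex, also $\partial_2\Psi(x_*)<0$. The claim follows from Theorem 2.3(ii). ∎

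**Lemma 3.5.** *For $t=t_0$ and small $\varepsilon$, $U$ is split.*

*Proof.* Suppose not. Then the mean is $q=(\cos\alpha,\pm\rho,0)$, where $\rho=\sin\alpha\sim\pi\varepsilon\ell^2$ by Lemma 3.3. Let $q'=(\cos\alpha,0,\rho)$. Keeping $q$, $q'$ and $t$ fixed, we regard
$$D(\tau)=F(q)-F(q')=\mathbb E[\Delta_q(U)-\Delta_{q'}(U)]$$
as a function of $\tau\in[0,1]$. We shall show that it is positive at $\tau=t_0\ell^{-3/4}$, which is a contradiction.

First we bound the dependence on $\tau$. Since $|\partial_\tau U|\le\varepsilon/|X|$ and $|U+e_1|\ge\varepsilon|Y|/|X|$, (3.11) gives
$$|D'(\tau)|\le C\varepsilon\rho\,\mathbb E|X|^{-1}+C\varepsilon\,\mathbb E\Big[\min\Big\{\frac1{|X_1|},\frac{\rho}{\varepsilon|Y|}\Big\};X_1<0\Big].$$
On $[-1,1]$ the density of $X_1$ is at most $\varphi(t_0-1)$, so $\mathbb E|X|^{-1}\le1+C\ell\varphi(t_0-1)\le C$. Also $\rho\le C\varphi(t_0)$. By (3.9), the last expectation is at most $C\varphi(t_0)\log\ell$. Therefore
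$$|D(t_0\ell^{-3/4})-D(0)|\le C\varepsilon\varphi(t_0)\,\ell^{-1/4}\log\ell.\tag{3.12}$$

Now let $\tau=0$, so that the law of $U$ is invariant under sign changes of $U_2$ and $U_3$. For $|a|\le|U_\perp|$, define the even convex function
$$\Gamma(a)=\tfrac12\big[g(U_1\cos\alpha+\rho a)+g(U_1\cos\alpha-\rho a)\big].$$
Then $D(0)=\mathbb E[\Gamma(U_2)-\Gamma(U_3)]$. Interchanging $Y_2$ and $Y_3$ on the set $|Y_2|<|Y_3|$ yields
$$D(0)=\mathbb E\Big[\big(\Gamma(U_2)-\Gamma(U_3)\big)\big(1-e^{-3(Y_2^2-Y_3^2)/8}\big);\ |Y_2|>|Y_3|\Big].$$
The integrand is nonnegative, so we may restrict to the event
$$2\le Y_2\le3,\qquad|Y_3|\le1,\qquad\varepsilon/\rho\le-X_1\le2\varepsilon/\rho.$$
Since $t_0\varepsilon/\rho\to0$, this event has probability at least $c\varphi(t_0)\varepsilon/\rho$.

On this event $|U_\perp|\le C\rho$ and $U_2^2-U_3^2\ge c\rho^2$. Both arguments of $g$ in $\Gamma$ then lie within $C\rho^2$ of $-1$, and (3.1) gives $\Gamma''\ge c/\rho$. Hence $\Gamma(U_2)-\Gamma(U_3)\ge c\rho$, and so $D(0)\ge c\varepsilon\varphi(t_0)$. For small $\varepsilon$ this exceeds the bound (3.12). ∎

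Proposition 2.6 follows from Lemmas 3.4 and 3.5, with $\sigma_0=1/t_0$. By Theorem 2.4(ii), each of the intervals $(0,\sigma_0)$, $(\sigma_0,1)$ and $(1,\infty)$ contains a critical level. ∎

### 3.5. Proof of Theorem 2.7

We use the bracketing theorem [18, Theorem 19.5]: a class of functions with finite $L^2$ bracketing integral is Donsker. This holds in particular when the bracketing numbers grow polynomially.

The class $\{\operatorname{dist}(q,\cdot)^2\}$ is Lipschitz in $q$, so
$$\sup_q|F_L(q)-F(q)|=O_{\mathbb P}(L^{-1/2}).\tag{3.13}$$
In particular, $\hat q_L$ approaches the set of means in probability.

By (3.3) and the boundedness of the density, a $\delta$-net of $\mathbb S$ gives brackets of $L^2$-size $O(\delta^{1/2})$ for the coordinates of $\log_q$. Hence the process
$$W_L(q)=L^{-1/2}\sum_i\big(\log_qU_i-\mathbb E\log_qU\big)$$
is uniformly $O_{\mathbb P}(1)$ and asymptotically equicontinuous. If the mean $q_*$ is unique, then $W_L(\hat q_L)=W_L(q_*)+o_{\mathbb P}(1)$.

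No observation equals $-\hat q_L$. Indeed, it would contribute $(\pi-|r|)^2$ at arc length $r$ along a geodesic through $\hat q_L$, and such a concave corner cannot occur at a minimum. Thus $\sum_i\log_{\hat q_L}U_i=0$, that is,
$$\operatorname{grad}F(\hat q_L)=2L^{-1/2}W_L(\hat q_L).\tag{3.14}$$
Part (i) follows by linearising the left-hand side at $q_*$.

In the other two cases $\mu\perp\mathcal E$. Write $\hat q_L=x+y$ with $x\in\mathcal E^\perp$ and $y\in\mathcal E$, and put $\Lambda=-\langle\nabla\Psi(x),x\rangle$. Then (3.14) splits into
$$\Lambda y=2L^{-1/2}W_L(\hat q_L)_{\mathcal E},\qquad\nabla\Psi(x)+\Lambda x=O_{\mathbb P}(L^{-1/2}).\tag{3.15}$$
In both cases $\nabla\Psi(x_*)=0$, and $Q=\nabla^2\Psi(x_*)$ is positive definite on $\mathcal E^\perp$.

In case (iii), $|y|$ converges to a positive constant. Hence $\Lambda=O_{\mathbb P}(L^{-1/2})$, and then $x-x_*=O_{\mathbb P}(L^{-1/2})$. As $|y|^2=1-|x|^2$, the claim follows from (2.2).

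In case (ii), $x_*=q_*$, and both $y$ and $d=x-q_*$ tend to zero in probability. Since $\Lambda=O(|d|)$, the second equation in (3.15) reads
$$Qd+\Lambda q_*=O(|d|^2)+O_{\mathbb P}(L^{-1/2}).$$
Thus $d=-\Lambda\,(Q^{-1}q_*+o_{\mathbb P}(1))+O_{\mathbb P}(L^{-1/2})$. With $\gamma=\langle q_*,Q^{-1}q_*\rangle>0$, we get
$$|y|^2=-2\langle q_*,d\rangle-|d|^2=(2\gamma+o_{\mathbb P}(1))\Lambda+O_{\mathbb P}(L^{-1/2}).\tag{3.16}$$
Multiplying by $\sqrt L\,y$ and using the first equation in (3.15),
$$\sqrt L\,|y|^2y=4\gamma\,W_L(q_*)_{\mathcal E}+o_{\mathbb P}(1)\xrightarrow{d}G.$$
The law of $U$ is invariant under the orthogonal group of $\mathcal E$. So $G$ is isotropic, with variance $16\gamma^2\,\mathbb E\langle\log_{q_*}U,e\rangle^2>0$ in each unit direction $e\in\mathcal E$.

By continuous mapping, $L^{1/6}y\to G/|G|^{2/3}$ in distribution. Finally, (3.16) gives $\Lambda=O_{\mathbb P}(L^{-1/3})$, and hence $d=O_{\mathbb P}(L^{-1/3})$. ∎

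### 3.6. Proof of Theorem 2.8

Write $X=Am+Y$ with $Y\perp m$. Since $m$ is an eigenvector, $A$ is independent of the symmetric vector $Y$. Let $\varphi_t$ be the density of $A$, which is normal with mean $t$. Fix $q$ with $\langle q,m\rangle>0$, condition on $Y$, and put
$$h(a)=\tfrac12\big[\operatorname{dist}(q,\operatorname{pr}(am+Y))^2+\operatorname{dist}(q,\operatorname{pr}(am-Y))^2\big],$$
so that $F_t(q)=\mathbb E\,h(A)$.

Choose $R\in(0,1]$ and $\phi\in[0,\pi/2)$ with $R\cos\phi=\langle q,m\rangle$ and $R\sin\phi=|\langle q,\operatorname{pr}Y\rangle|$. For $a>0$, let $\beta=\operatorname{arccot}(a/|Y|)\in(0,\pi/2)$ and $z_\pm=R\cos(\phi\pm\beta)$. Then $h(a)=\frac12[g(z_+)+g(z_-)]$. Since $z_+\le z_-$, (3.1) gives $|g'(z_+)|\ge|g'(z_-)|\ge2$. Therefore
$$\frac{dh}{d\beta}=\frac R2\big[|g'(z_+)|\sin(\phi+\beta)-|g'(z_-)|\sin(\phi-\beta)\big]\ge2\langle q,m\rangle\sin\beta.\tag{3.17}$$

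Next, $h(a)-h(-a)=-\pi(\arcsin z_++\arcsin z_-)$. Almost everywhere, its $\beta$-derivative is
$$\pi\big[J(\sin(\phi+\beta))-J(\sin(\phi-\beta))\big],\qquad J(r)=\frac{Rr}{\sqrt{1-R^2+R^2r^2}}.$$
This is nonnegative because $J$ is nondecreasing. As $\beta$ decreases with $a$, we conclude that $h'(a)+h'(-a)\le0$ for almost all $a>0$.

Together with (3.17), and since $\varphi_t(a)>\varphi_t(-a)$ for $a>0$, this gives
$$\begin{aligned}\partial_tF_t(q)&=\mathbb E\int_0^\infty\Big[h'(a)\big(\varphi_t(a)-\varphi_t(-a)\big)+\big(h'(a)+h'(-a)\big)\varphi_t(-a)\Big]da\\&\le-2\langle q,m\rangle\,\mathbb E\int_0^\infty\frac{d\cos\beta}{da}\,\big(\varphi_t(a)-\varphi_t(-a)\big)\,da.\end{aligned}$$
The last expectation is positive, continuous in $t>0$, and independent of $q$.

By Theorem 2.5, on each compact subinterval of $(0,\infty)$ the means $q_t$ satisfy $\langle q_t,m\rangle\ge c$. For $t<t'$ in such an interval we obtain
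$$\min F_{t'}\le F_{t'}(q_t)\le\min F_t-c\,(t'-t).$$
Moreover, $\min F_t$ is continuous in $t$, since $F_t(q)$ is jointly continuous. Thus $V$ is continuous and strictly increasing in $\sigma=1/t$, and its inverse is locally Lipschitz. By (3.13), $\min F_L=V(\sigma)+O_{\mathbb P}(L^{-1/2})$, which completes the proof. ∎
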